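# Sparse Regression with a Continuous Shadow Variable, Unknown Errors and Unknown Missingness: Optimal Rates, Inference and a Statistical-Query Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear model with $N$ subjects, $p$ covariates and $k$ nonzero coefficients, whose outcome is missing not at random. The error is independent of the covariates, but its law is unspecified and needs neither a density nor moments. The missingness mechanism is an unknown function of the outcome and of every covariate except one, the shadow variable. Suppose that the other covariates are sub-Gaussian, the observed design is nondegenerate, and the conditional density of the shadow variable is bounded below on a sufficiently long interval. Exchanging the errors of two subjects then eliminates both the error law and the mechanism. The resulting estimator takes $O(Np\log N)$ operations and attains the complete-data minimax rate, up to the error in estimating that density. If the error is nondegenerate and the shadow variable follows a sparse linear model with smooth sub-Gaussian noise of unknown law, we obtain root-$N$ confidence intervals when $k\log p=o(\sqrt N)$.

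We also determine the cost of a small, known shadow coefficient $\gamma$, for normal covariates, errors with bounded second moment and response probabilities of at least $0.99$. The required sample size is polynomial in $1/\gamma$, but polynomial statistical-query algorithms exist if and only if $\gamma^2\gtrsim1/\log p$. Under a standard lattice assumption, no algorithm is polynomial in $p$, $1/\gamma$ and the inverse accuracy.

## 1. Introduction

With complete data, a sparse linear model can be fitted quickly and at the optimal rate without knowing the distribution of the errors. When the chance of observing the outcome depends on the outcome itself, distributional assumptions matter much more, because they are used to separate the regression from the selection. A shadow variable is a covariate that predicts the outcome but does not enter the missingness mechanism. We ask whether one such variable can restore the complete-data guarantees when neither the mechanism nor the error law is modeled.

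Zhao (2020) removes the mechanism with the pairwise conditional likelihood of Liang & Qin (2000). That construction uses normal errors, and its theory keeps the dimension fixed. Related methods also require a parametric outcome law (Tang et al., 2003; Zhao & Shao, 2015; Zhao & Ma, 2022), a parametric mechanism (Wang et al., 2014), or, in high dimensions, an exponential family and a mechanism that factorizes (Zhao et al., 2018). Models with unspecified additive errors are known to be identified under regularity conditions (d'Haultfœuille, 2010; Miao et al., 2015), but nonparametric estimation has relied on ill-posed integral equations. For example, Li et al. (2023) obtain root-$N$ inference for mean functionals in fixed dimension when such an equation has a solution whose smoothness exceeds half the dimension. Recent algorithmic work treats normal models without a shadow variable (Kouridakis et al., 2026; Verchand et al., 2026).

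We give a positive answer for a continuous shadow variable with a wide enough range. An exact estimating equation eliminates both nuisance functions, with no completeness condition and no smoothness assumption on either. It yields the complete-data minimax rate in nearly linear time, up to the error in the fitted law of the shadow variable (Theorem 1). When the shadow variable follows a sparse linear model with smooth noise, it also yields root-$N$ confidence intervals without any parametric distributional assumption (Theorem 3). To our knowledge, no earlier result gives either guarantee in high dimensions with both nuisance functions unspecified.

The procedure relies on unusually large values of the shadow variable. For a normal shadow variable with coefficient $\gamma$, its sample size bound therefore contains a factor $\exp(C/\gamma^2)$. Theorem 2 shows, for normal designs, that this exponential dependence is statistically unnecessary but marks a real computational barrier. Among statistical-query algorithms, polynomial complexity ends at $\gamma^2\asymp1/\log p$. This barrier is distinct from the loss of information under weak relevance that Bücker (2026) studies for a parametric mechanism.

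Several ingredients are borrowed. Reversing a regression to avoid selection bias is an old device in astronomy (Schechter, 1980). Inverse density weighting underlies the special-regressor method (Lewbel, 1998; Khan & Lewbel, 2007), whose rates can be slower than root-$N$ (Khan & Tamer, 2010). Symmetric trimming of pairs was developed for known truncation by Bhattacharya et al. (1983) and Honoré & Powell (1994). We use the first two ideas to turn unknown selection into known selection, and the third to keep the weights bounded without introducing bias.

## 2. Methodology

Let $\mathbf U\in\mathbb R^p$, $p\ge2$, and let $Z$ be a scalar with conditional density $g(z\mid\mathbf u)$. The model is

$$Y=\boldsymbol\beta^{\mathrm T}\mathbf U+\gamma Z+\epsilon,\qquad \mathrm{pr}(R=1\mid Y,\mathbf U,Z)=s(Y,\mathbf U).\tag{1}$$

Here $\gamma\ne0$, the function $s$ is measurable, and $\epsilon$ is independent of $(\mathbf U,Z)$. The intercept is absorbed in $\epsilon$ and is not estimated. We observe $N$ independent copies of $(R,RY,\mathbf U,Z)$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive constants that may change from line to line.

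Put $\mathbf V=(Y,\mathbf U^{\mathrm T})^{\mathrm T}$, $\boldsymbol\theta_0=(1,-\boldsymbol\beta^{\mathrm T})^{\mathrm T}/\gamma$ and $e=-\epsilon/\gamma$, so that

$$Z=\boldsymbol\theta_0^{\mathrm T}\mathbf V+e.$$

This is not yet a regression, since $e$ and $\mathbf V$ are dependent. Fix $B\ge1$, let $F$ be the law of $e$, and define the finite measures

$$\Lambda(d\mathbf v)=|\gamma|^{-1}I(|y|\le B)\,s(y,\mathbf u)\,dy\,P_{\mathbf U}(d\mathbf u),\qquad Q=\Lambda\otimes F.$$

Changing variables from $z$ to $y$ for fixed $(\mathbf u,e)$ gives, for any integrable $\varphi$,

$$\mathrm E\{R\,I(|Y|\le B)\varphi(\mathbf V,e)\}=\int\varphi(\mathbf v,e)\,g(\boldsymbol\theta_0^{\mathrm T}\mathbf v+e\mid\mathbf u)\,dQ.\tag{2}$$

Thus weighting by $1/g$ makes $\mathbf V$ and $e$ independent. The mechanism enters only $\Lambda$, and the error law enters only $F$. Since $s\le1$, the same change of variables shows that for $\varphi\ge0$,

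$$\int\varphi(\boldsymbol\theta_0^{\mathrm T}\mathbf v+e,\mathbf u)\,dQ\le\iint\varphi(z,\mathbf u)\,dz\,P_{\mathbf U}(d\mathbf u).\tag{3}$$

The weights $1/g$ are unbounded, and discarding extreme values of $Z$ would destroy the independence. We therefore retain a pair of subjects only if their shadow values lie in a window both before and after their errors are exchanged.

Let $m(\mathbf u)$ be a centering function with $\mathrm E\,m(\mathbf U)^2\le B$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. For $L\ge1$, define

$$\kappa(t_1,t_2,x)=\arctan(x)\,\omega\Big(\frac{t_1}L\Big)\omega\Big(\frac{t_2}L\Big)\omega\Big(\frac{t_1-x}L\Big)\omega\Big(\frac{t_2+x}L\Big).$$

Let $\widehat g$ be an estimate of $g$, which involves only fully observed variables. Write

$$T_i=Z_i-m(\mathbf U_i),\qquad W_i=\frac{R_iI(|Y_i|\le B,\ |T_i|\le 2L)}{\widehat g(Z_i\mid\mathbf U_i)},\qquad\mathbf D=\mathbf V_1-\mathbf V_2.$$

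The estimating function of a pair is

$$\mathbf S(\boldsymbol\theta)=W_1W_2\,\kappa_{\boldsymbol\theta}\,\mathbf D,\qquad\kappa_{\boldsymbol\theta}=\kappa(T_1,T_2,Z_1-Z_2-\boldsymbol\theta^{\mathrm T}\mathbf D).$$

It is zero unless both outcomes are observed.

In integrals against $Q^2=Q\otimes Q$, we set $z_i=\boldsymbol\theta_0^{\mathrm T}\mathbf v_i+e_i$ and $r_i=(g/\widehat g)(z_i\mid\mathbf u_i)$. By (2),

$$\mathrm E\,\mathbf S(\boldsymbol\theta)=\int\kappa_{\boldsymbol\theta}\mathbf D\,r_1r_2\,dQ^2.\tag{4}$$

When $\widehat g=g$, this equals $\mathbf M(\boldsymbol\theta)=\int\kappa_{\boldsymbol\theta}\mathbf D\,dQ^2$. With $h(\mathbf v)=\boldsymbol\theta_0^{\mathrm T}\mathbf v-m(\mathbf u)$, we have

$$\kappa_{\boldsymbol\theta_0}=\arctan(e_1-e_2)\prod_{i=1}^2\prod_{j=1}^2\omega\Big\{\frac{h(\mathbf v_i)+e_j}L\Big\}.$$

This changes sign when $e_1$ and $e_2$ are exchanged. Hence $\mathbf M(\boldsymbol\theta_0)=\mathbf 0$ for every mechanism, every error law and every $L$.

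## 3. Computation

We use the following conditions.

**(C1)** For every unit vector $\mathbf a$, the sub-Gaussian norm of $\mathbf a^{\mathrm T}\mathbf U$ is at most $B$. Also $\|\boldsymbol\beta\|\le B$, $\|\boldsymbol\beta\|_0\le k$ with $1\le k\le p$, $B^{-1}\le|\gamma|\le B$, and $\mathrm{pr}(|\epsilon|\le B)\ge B^{-1}$.

**(C2)** $\int\mathbf D\mathbf D^{\mathrm T}d\Lambda^2\succeq B^{-1}\mathbf I$.

Every error law satisfies the last part of (C1) for some $B$. Condition (C2) says that the observed design is nondegenerate. It holds for large $B$ if $\mathrm{var}(\mathbf U)\succeq c\mathbf I$ and $s\ge c$ on $\{|y|\le1\}$. The mechanism may vanish elsewhere and may depend on all $p$ covariates.

Write $\kappa'_{\boldsymbol\theta}$ for the derivative of $\kappa$ in its third argument, evaluated at the same point as $\kappa_{\boldsymbol\theta}$. Then

$$\mathbf H(\boldsymbol\theta)=-\nabla\mathbf M(\boldsymbol\theta)=\int\kappa'_{\boldsymbol\theta}\mathbf D\mathbf D^{\mathrm T}dQ^2.$$

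A window of fixed length makes this matrix positive definite over the whole parameter set, whatever the tails of $\epsilon$.

**Lemma 1.** *Assume (C1) and (C2). There are positive constants $L_0,c_0,C_0$, depending only on $B$, such that $c_0\mathbf I\preceq\mathbf H(\boldsymbol\theta)\preceq C_0\mathbf I$ whenever $L\ge L_0$ and $\|\boldsymbol\theta\|\le2B^2$.*

We can therefore use iterative hard thresholding with an enlarged sparsity level (Blumensath & Davies, 2009; Jain et al., 2014). Let $\mathbf M_N$ be the average of $\mathbf S$ over $\lfloor N/2\rfloor$ disjoint pairs, and let $k'=\lceil(k+1)(1+4C_0^2/c_0^2)\rceil$. Starting from zero, iterate

$$\boldsymbol\theta^{t+1}=\Pi\{\boldsymbol\theta^t+C_0^{-1}\mathbf M_N(\boldsymbol\theta^t)\}.\tag{5}$$

The map $\Pi$ keeps the $k'$ coordinates of largest magnitude (all of them if $k'>p$) and then projects onto the ball of radius $2B^2$.

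Let $\widehat{\boldsymbol\theta}$ be the result after $\lceil(C_0/c_0)\log N\rceil$ steps. Define $1/\widehat\gamma$ as a point of $\{x:B^{-1}\le|x|\le B\}$ nearest to $\widehat\theta_1$, and put $\widehat\beta_j=-\widehat\gamma\,\widehat\theta_{j+1}$. Given the $T_i$ and $W_i$, the computation takes $O(Np\log N)$ operations.

## 4. Asymptotic Theory

We first give the rate of the estimator and then examine weak shadow variables. All proofs are in the Appendix.

**Theorem 1.** *Assume (C1), (C2) and $L\ge L_0$. Let $m$ and $\widehat g$ be fixed or computed from independent data. Suppose that $\widehat g(z\mid\mathbf u)\ge g_*$ for $|z-m(\mathbf u)|\le2L$, where $0<g_*\le1$. Put*

$$d=k\log(2p/k),\qquad\rho^2=\iint_{|z-m(\mathbf u)|\le2L}\Big\{\frac{g(z\mid\mathbf u)}{\widehat g(z\mid\mathbf u)}-1\Big\}^2dz\,P_{\mathbf U}(d\mathbf u).$$

*If $\rho\le1$, $N\ge\max(d,2)$ and $1\le x\le N$, then with probability at least $1-\exp(-x)$,*

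$$\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|+|\widehat\gamma-\gamma|\le C\Big(g_*^{-2}\sqrt{\frac{d+x}N}+\rho\Big),$$

*where $C$ depends only on $B$.*

The rate $\sqrt{d/N}$ cannot be improved even with normal errors and no missing values (Verzelen, 2012). For fixed $g_*$, it is attained whenever $\rho\lesssim\sqrt{d/N}$. In particular, it is attained when $g$ is known by design.

For a weak normal shadow variable, $g_*$ is exponentially small. To see whether the resulting cost is necessary, let $\mathcal P(p,\gamma)$ be the class of models (1) with known $\gamma\in(0,1]$ and

$$(\mathbf U^{\mathrm T},Z)^{\mathrm T}\sim N(\mathbf 0,\mathbf I_{p+1}),\qquad\|\boldsymbol\beta\|\le1,\qquad\mathrm E\epsilon^2\le1,\qquad s\ge0.99.$$

No sparsity is imposed. Call a procedure *$\delta$-accurate* if $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le\delta$ with probability at least $0.9$ under every member of the class.

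A *statistical-query algorithm* with tolerance $\tau$ (Kearns, 1998) adaptively chooses functions of $(R,RY,\mathbf U,Z)$ with values in $[-1,1]$. It receives their expectations with errors of at most $\tau$, and it must succeed for all such errors.

**Theorem 2.** *For the class $\mathcal P(p,\gamma)$ and $0<\delta\le1$, the following hold with an absolute constant $C$.*

*(a) A $\delta$-accurate estimator exists if*
$$N\ge Cp(\gamma\delta)^{-2}\log^2\{2/(\gamma\delta)\}+\{2/(\gamma\delta)\}^C.$$

*(b) The estimator of Section 3, applied with shadow variable $\gamma Z$, is $\delta$-accurate if $N\ge p\delta^{-2}\exp(C/\gamma^2)$. It has a $\delta$-accurate statistical-query version that makes at most $Cp\log(2/\delta)$ queries of tolerance $\delta^2p^{-1}\exp(-C/\gamma^2)$.*

*(c) For every integer $K\ge1$ there are positive $\delta_K,c_K,p_K$ with the following property. For $p\ge p_K$, no statistical-query algorithm with at most $\exp(\sqrt p/10)$ queries and tolerance*
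$$\tau\ge p^{-K}+8\exp(-c_K/\gamma^2)$$
*is $\delta_K$-accurate.*

*(d) If a $\delta$-accurate algorithm runs in time polynomial in $p$, $1/\gamma$ and $1/\delta$, then worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time.*

Consider a sequence $\gamma=\gamma_p$. By (b) and (c), a statistical-query algorithm whose number of queries and inverse tolerance are polynomial in $p/\delta$ exists if and only if

$$\liminf_{p\to\infty}\gamma_p^2\log p>0.$$

For instance, at $\gamma=1/\log p$ and any fixed accuracy, a sample size of $p$ times a power of $\log p$ suffices. Yet no statistical-query algorithm is polynomial in $p/\delta$, although at most one percent of the outcomes are missing on average. The errors used in (c) have a smooth density with exponential tails, and this density may be given to the algorithm.

The exact threshold is proved only for statistical-query algorithms. Part (d) covers all algorithms but uses a polynomially small $\gamma$.

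## 5. Variance Estimation

We now estimate the law of the shadow variable nonparametrically and account for that estimation in a confidence interval. Fix $L\ge L_0$ and constants $B_1>0$ and $g_*\in(0,1]$.

**(C3)** $Z=\boldsymbol\eta^{\mathrm T}\mathbf U+\nu$, where $\nu$ is independent of $\mathbf U$, $\mathrm E\mathbf U=\mathbf 0$, $\boldsymbol\Sigma=\mathrm{var}(\mathbf U)\succeq B^{-1}\mathbf I$, $\|\boldsymbol\eta\|_0\le k$ and $\mathrm E(\boldsymbol\eta^{\mathrm T}\mathbf U)^2\le B/2$. The sub-Gaussian norm of $\nu$ is at most $B_1$. Its unknown density $g_0$ and the first four derivatives of $g_0$ are bounded by $B_1$, and $g_0\ge2g_*$ on $[-2L,2L]$.

**(C4)** Two independent errors satisfy $\mathrm{pr}(|\epsilon_1|\le B,\ |\epsilon_2|\le B,\ |\epsilon_1-\epsilon_2|\ge B^{-1})\ge B^{-1}$.

Let $\psi(\boldsymbol\theta)$ be $1/\theta_1$ or $-\theta_{j+1}/\theta_1$, so that the target $\psi(\boldsymbol\theta_0)$ is $\gamma$ or $\beta_j$. We use a debiasing step in the sense of Javanmard & Montanari (2014), and estimate its variance from independent replicates (Ibragimov & Müller, 2010). Fix $q\ge2$ and divide the sample into $q+4$ equal folds.

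*Step 1.* From the first fold, compute the lasso estimate $\widetilde{\boldsymbol\eta}$ and set $m(\mathbf u)=\widetilde{\boldsymbol\eta}^{\mathrm T}\mathbf u$. With the usual penalty and $a_N=(k\log p/N)^{1/2}\to0$, it satisfies (Bickel et al., 2009; Rudelson & Zhou, 2013)

$$\|\widetilde{\boldsymbol\eta}-\boldsymbol\eta\|=O_p(a_N),\qquad\|\widetilde{\boldsymbol\eta}-\boldsymbol\eta\|_1=O_p(\sqrt k\,a_N).\tag{6}$$

Any other estimator satisfying (6) may be used.

*Step 2.* From the second fold, compute a kernel density estimate $\widetilde g_0$ of the residuals $T_i$. Use a smooth, symmetric, compactly supported fourth-order kernel and bandwidth $N^{-1/7}$. Replace values below $g_*$ by $g_*$.

*Step 3.* From the third fold, compute $\widetilde{\boldsymbol\theta}$ by (5) with $\widehat g(z\mid\mathbf u)=\widetilde g_0\{z-m(\mathbf u)\}$.

*Step 4.* Divide the fourth fold into $n$ pairs. For each pair, with the same $\widehat g$, form

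$$\mathbf J=\begin{pmatrix}W_1W_2\kappa'_{\widetilde{\boldsymbol\theta}}\mathbf D\mathbf D^{\mathrm T}&-W_1W_2\kappa_{\widetilde{\boldsymbol\theta}}\mathbf D\sum_{i=1}^2(\widetilde g_0'/\widetilde g_0)(T_i)\mathbf U_i^{\mathrm T}\\\mathbf 0&\lambda\mathbf U_1\mathbf U_1^{\mathrm T}\end{pmatrix},$$

where $\lambda$ is a sufficiently large constant depending on $B,B_1,g_*$. Put $\boldsymbol\ell=(\nabla\psi(\widetilde{\boldsymbol\theta})^{\mathrm T},\mathbf 0^{\mathrm T})^{\mathrm T}\in\mathbb R^{2p+1}$, $\mu=(\log p/n)^{1/2}$ and $\mathbf G_0=\mathbf 0$. For $t=1,\dots,n$, compute

$$\mathbf w_t=\frac{4\|\boldsymbol\ell\|}{c_0}\,\frac{\sinh(\mu\mathbf G_{t-1})}{\|\sinh(\mu\mathbf G_{t-1})\|},\qquad\mathbf G_t=\mathbf G_{t-1}+\boldsymbol\ell-\mathbf J_t^{\mathrm T}\mathbf w_t.\tag{7}$$

Here $\sinh$ acts coordinatewise and $\mathbf 0/0=\mathbf 0$. Let $\overline{\mathbf w}$ be the average of the $\mathbf w_t$. Recursion (7) is Blackwell's (1956) approachability strategy with an exponential potential. We use it because an arbitrary mechanism gives no reason for the inverse Jacobian to be sparse.

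*Step 5.* Divide each remaining fold $l=1,\dots,q$ into three equal parts. The first gives a new estimate $\widehat g_0$ as in Step 2. The second gives the average $\overline{\mathbf S}$ of $\mathbf S(\widetilde{\boldsymbol\theta})$ over disjoint pairs, with weights based on $\widehat g_0$. The third gives the average $\overline{T\mathbf U}$. Set

$$\widehat\psi_l=\psi(\widetilde{\boldsymbol\theta})+\overline{\mathbf w}^{\mathrm T}\begin{pmatrix}\overline{\mathbf S}\\\lambda\overline{T\mathbf U}\end{pmatrix}.$$

Let $\widehat\psi$ and $\widehat\sigma^2$ be the sample mean and sample variance of $\widehat\psi_1,\dots,\widehat\psi_q$.

**Theorem 3.** *Consider any sequence of models satisfying (C1)–(C4) with fixed constants and $k\log p=o(\sqrt N)$. Then $\widehat\sigma=O_p(N^{-1/2})$ and*

$$\sqrt q\,\{\widehat\psi-\psi(\boldsymbol\theta_0)\}/\widehat\sigma\xrightarrow{d}t_{q-1}.$$

Hence $\widehat\psi\pm t_{q-1,1-\alpha/2}\,\widehat\sigma/\sqrt q$ has asymptotic coverage $1-\alpha$, uniformly over the mechanisms and error laws allowed by these conditions. No lower bound on the nonzero $\beta_j$ is needed. The tuning constants depend on the assumed bounds, and we make no claim of semiparametric efficiency.

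## Appendix

### A.1. Proof of Lemma 1

The measure $\Lambda$ is dominated by $B\,I(|y|\le B)\,dy\,P_{\mathbf U}$. Therefore $\int h^2d\Lambda\le C$, and $\int(\mathbf a^{\mathrm T}\mathbf D)^4d\Lambda^2\le C$ for every unit vector $\mathbf a$. Since $\kappa'$ is bounded, the upper bound follows.

Note that $\|\boldsymbol\theta_0\|\le2B^2$. Let $\mathcal A$ be the set on which $|h(\mathbf v_1)|$, $|h(\mathbf v_2)|$ and $|(\boldsymbol\theta-\boldsymbol\theta_0)^{\mathrm T}\mathbf D|$ are all at most $K_0$. Markov's inequality gives $\Lambda^2(\mathcal A^c)\le C/K_0^2$. By (C2) and Cauchy–Schwarz, a sufficiently large $K_0=K_0(B)$ gives

$$\int_{\mathcal A}(\mathbf a^{\mathrm T}\mathbf D)^2d\Lambda^2\ge\frac1B-\frac C{K_0}\ge\frac1{2B}.\tag{8}$$

Let $\Omega$ be the product of the four window factors, and let $x=e_1-e_2-(\boldsymbol\theta-\boldsymbol\theta_0)^{\mathrm T}\mathbf D$. Everywhere,

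$$\kappa'_{\boldsymbol\theta}\ge\frac{\Omega}{1+x^2}-\frac CL.$$

The set $\{|e_1|,|e_2|\le B^2\}$ has $F^2$-measure at least $B^{-2}$. On its product with $\mathcal A$, we have $|x|\le K_0+2B^2$, and $\Omega=1$ once $L\ge2K_0+3B^2$. Thus

$$\mathbf a^{\mathrm T}\mathbf H(\boldsymbol\theta)\mathbf a\ge\frac1{2B^3\{1+(K_0+2B^2)^2\}}-\frac CL.$$

Choosing $L_0$ large completes the proof. ∎

### A.2. Proof of Theorem 1

Let $\mathcal T$ be the set of $(\boldsymbol\theta,\mathbf a)$ with $\|\boldsymbol\theta\|_0\le k'$, $\|\boldsymbol\theta\|\le2B^2$, $\|\mathbf a\|_0\le2k'$ and $\|\mathbf a\|\le1$. Put

$$\mathcal E=\sup_{\mathcal T}|\mathbf a^{\mathrm T}\{\mathbf M_N(\boldsymbol\theta)-\mathbf M(\boldsymbol\theta)\}|.$$

*Bias.* By (3), the $L^2(Q)$ norm of $r_i-1$ on the window is at most $\rho$. Write

$$r_1r_2-1=(r_1-1)+(r_2-1)+(r_1-1)(r_2-1).$$

Then (4) and Cauchy–Schwarz give $\|\mathrm E\mathbf S(\boldsymbol\theta)-\mathbf M(\boldsymbol\theta)\|\le C\rho$.

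*Fluctuation.* The functions $\kappa$ and $\kappa'$ are bounded, $W_1W_2\le g_*^{-2}$, and $I(|Y_1|,|Y_2|\le B)\mathbf D$ is sub-Gaussian. Hence $(\boldsymbol\theta,\mathbf a)\mapsto\mathbf a^{\mathrm T}\mathbf S(\boldsymbol\theta)$ is bounded and Lipschitz on $\mathcal T$ in the sub-exponential norm, with constant $Cg_*^{-2}$.

For $j\ge0$, the set $\mathcal T$ has a $2^{-j}$-net of log-cardinality at most $C(j+1)d$. Apply Bernstein's inequality to the coarsest net and to the links between successive nets, allowing failure probability $2^{-j-1}\exp(-x)$ at level $j$. Since $d+x\le2N$, level $j$ contributes at most $Cg_*^{-2}2^{-j}(j+1)\sqrt{(d+x)/N}$. Summing over $j$, with probability at least $1-\exp(-x)$,

$$\mathcal E\le C\{g_*^{-2}\sqrt{(d+x)/N}+\rho\}.$$

*Contraction.* Let $\boldsymbol\xi=\boldsymbol\theta^t+C_0^{-1}\mathbf M_N(\boldsymbol\theta^t)$. Let $S$ be the set of retained coordinates and $S_0$ the support of $\boldsymbol\theta_0$. Lemma 1 and $\mathbf M(\boldsymbol\theta_0)=\mathbf 0$ give

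$$\|(\boldsymbol\xi-\boldsymbol\theta_0)_{S\cup S_0}\|\le(1-c_0/C_0)\|\boldsymbol\theta^t-\boldsymbol\theta_0\|+\mathcal E/C_0.$$

Every discarded coordinate of $\boldsymbol\xi$ is no larger in magnitude than any coordinate in $S\setminus S_0$, where $\boldsymbol\theta_0$ vanishes. Therefore

$$\|\boldsymbol\xi_{S_0\setminus S}\|\le\sqrt{\frac{k+1}{k'-k-1}}\,\|(\boldsymbol\xi-\boldsymbol\theta_0)_{S}\|\le\frac{c_0}{2C_0}\|(\boldsymbol\xi-\boldsymbol\theta_0)_{S}\|.$$

We have $\boldsymbol\xi_S-\boldsymbol\theta_0=(\boldsymbol\xi-\boldsymbol\theta_0)_{S\cup S_0}-\boldsymbol\xi_{S_0\setminus S}$, and projection onto the ball does not increase the distance to $\boldsymbol\theta_0$. It follows that

$$\|\boldsymbol\theta^{t+1}-\boldsymbol\theta_0\|\le\Big(1-\frac{c_0}{2C_0}\Big)\|\boldsymbol\theta^t-\boldsymbol\theta_0\|+\frac{2\mathcal E}{C_0}.\tag{9}$$

Thus $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|\le C(N^{-1/2}+\mathcal E)$. Finally, $|1/\widehat\gamma-1/\gamma|\le2|\widehat\theta_1-1/\gamma|$ and $|\widehat\gamma|,|\gamma|\le B$. These inequalities transfer the bound to $\widehat\gamma$ and $\widehat{\boldsymbol\beta}$. ∎

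### A.3. Proof of Theorem 2

**Part (a).** Let $X=\gamma Z+\epsilon$, with density $f$ and Fisher information $\mathcal I(X)$. Gaussian integration by parts and (1) give

$$\mathrm E(Z\mid Y,\mathbf U,R=1)=\varphi_0(X),\qquad\varphi_0=-\gamma f'/f.$$

For $\|\mathbf b\|\le1$, write $Y-\mathbf b^{\mathrm T}\mathbf U=X+G$. Here $G\sim N(0,\sigma^2)$ is independent of $(Z,X)$, and $\sigma=\|\mathbf b-\boldsymbol\beta\|\le2$. The best predictor of $\varphi_0(X)$ from $X+G$ is $\mathrm E(Z\mid X+G)$, whose second moment is $\gamma^2\mathcal I(X+G)$.

Stam's (1959) inequality states that $1/\mathcal I(X+G)\ge1/\mathcal I(X)+\sigma^2$. Also $\mathcal I(X)\ge1/\mathrm{var}(X)\ge1/2$. Hence, for every function $\varphi$,

$$\mathrm E\{\varphi_0(X)-\varphi(Y-\mathbf b^{\mathrm T}\mathbf U)\}^2\ge\gamma^2\frac{\sigma^2\mathcal I(X)^2}{1+\sigma^2\mathcal I(X)}\ge\frac{\gamma^2}{12}\|\mathbf b-\boldsymbol\beta\|^2.\tag{10}$$

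It therefore suffices to fit a single-index regression of $Z$ accurately.

Put $\varepsilon=c_1\gamma\delta$ for a small absolute constant $c_1$. Let $\varphi_1=-\gamma f'/(f+\varepsilon^6)$. Since $|f'|\le\gamma^{-2}$ and $|f''|\le\gamma^{-3}$, this function is $2\varepsilon^{-15}$-Lipschitz. We have $\mathrm E\varphi_0(X)^4\le3$ and $\mathrm EX^2\le2$. Using Cauchy–Schwarz and then splitting at $|X|=\varepsilon^{-2}$ gives

$$\mathrm E(\varphi_0-\varphi_1)^2(X)\le\sqrt3\,\Big\{\mathrm E\frac{\varepsilon^6}{f(X)+\varepsilon^6}\Big\}^{1/2}\le2\sqrt3\,\varepsilon^2.$$

Choose $A=C\sqrt{\log(1/\varepsilon)}$ so that $\mathrm E(|Z|-A)_+^2\le\varepsilon^2$. By Jensen's inequality, the same bound holds with $\varphi_0(X)$ in place of $Z$. Clip $\varphi_1$ to $[-A,A]$ and extend it by constants outside $[-\varepsilon^{-2},\varepsilon^{-2}]$. The resulting function is within $C\varepsilon$ of $\varphi_0$ in $L^2(f)$.

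The functions with these bounds and this Lipschitz constant have a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-18}$. Combine it with an $\varepsilon^{16}$-net of the unit ball for $\mathbf b$. This gives a finite class $\mathcal G$ of functions $\varphi(y-\mathbf b^{\mathrm T}\mathbf u)$, with

$$\log|\mathcal G|\le C\{p\log(1/\varepsilon)+\varepsilon^{-18}\},$$

that contains a function within $C\varepsilon$ of $\varphi_0(X)$ in $L^2$.

Clip $Z$ to $[-A,A]$, which changes its regression function by at most $\varepsilon$ in $L^2$. Fit $\mathcal G$ by least squares on the complete cases. Each excess loss is bounded by $4A^2$ and has variance at most $16A^2$ times its mean. Bernstein's inequality and a union bound show that, with probability at least $0.9$, the fitted function has excess risk at most

$$C\varepsilon^2+CA^2(1+\log|\mathcal G|)/N.$$

This is at most $C\varepsilon^2$ for the stated $N$. Since $s\ge0.99$, (10) gives $\|\widehat{\mathbf b}-\boldsymbol\beta\|\le Cc_1\delta\le\delta$.

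**Part (b).** Apply Theorem 1 to the shadow variable $\gamma Z$, whose coefficient is one. Take $k=p$, $m=0$, $L=L_0$ and $\widehat g=g$. Conditions (C1) and (C2) hold with an absolute $B$, and we may take $g_*=(2\pi)^{-1/2}\exp(-2L_0^2/\gamma^2)$. This proves the sample size bound.

For the query version, (9) shows that it suffices to perform $C\log(2/\delta)$ steps, knowing each coordinate of $g_*^2\mathbf M(\boldsymbol\theta^t)$ to within $\alpha=c\delta g_*^2/\sqrt p$. Each coordinate of $g_*^2\mathbf S$ has bounded sub-Gaussian norm. Clipping it at $C\sqrt{\log(1/\alpha)}$ therefore changes its mean by at most $\alpha/2$. After rescaling to $[-1,1]$, tolerance $\alpha^2$ suffices.

**Part (c).** We use the hidden-direction method of Diakonikolas et al. (2017, 2019) and the correlation argument of Feldman et al. (2017). The errors will be concentrated near a lattice. The mechanism can then recover $\gamma Z$ plus a small noise from $(Y,\mathbf U)$, unless $Z$ is unusually large.

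*Construction.* Let $b>0$ be small, let $\boldsymbol\beta=b\mathbf a$ with $\|\mathbf a\|=1$, and write $t=\mathbf a^{\mathrm T}\mathbf u$. Take $\epsilon=\epsilon_0+\xi$ with independent summands. The variable $\xi$ has a smooth density supported on $[-b^2/4,b^2/4]$, and

$$\mathrm{pr}(\epsilon_0=l)\propto\exp(-2|l|),\qquad l\in b^2\mathbb Z.\tag{11}$$

As $b\to0$, $\mathrm E\epsilon^2\to1/2$. For any $(y,\mathbf u)$, write uniquely

$$y-bt=l+x,\qquad l\in b^2\mathbb Z,\quad x\in[-b^2/2,b^2/2).$$

Thus $x$ is a function of $(y,\mathbf u)$. On the event $\mathcal C=\{|\gamma Z|<b^2/4\}$, it equals $\gamma Z+\xi$.

Let $\phi$ be the standard normal density, let $h_j$ be the orthonormal Hermite polynomials, and put $K'=8K+8$. Choose continuous compactly supported $\chi_1,\dots,\chi_{K'}$ with $\int\chi_ih_j\phi=I(i=j)$ for $1\le i,j\le K'$. Suitable linear combinations of $\omega h_1,\dots,\omega h_{K'}$ have this property. For $o\in\mathbb R$, define

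$$\mu_o=b\sum_{t\in o/b+b\mathbb Z}\phi(t)\exp(2|o|-2|o-bt|)\,\delta_t,$$

where $\delta_t$ is a point mass. The exponential factor lies between $\exp(-2b|t|)$ and $\exp(2b|t|)$. By Riemann summation, $\int\varphi\,d\mu_o\to\int\varphi\phi$ uniformly in $o$ as $b\to0$, for each continuous $\varphi$ of polynomial growth.

Consider the linear system

$$\int\Big\{0.995+\sum_{i=1}^{K'}c_i(o)\chi_i(t)\Big\}h_j(t)\,\mu_o(dt)=0,\qquad1\le j\le K'.\tag{12}$$

Its matrix tends to the identity and its constant term tends to zero, uniformly in $o$. Fix $b=b(K)$ so small that $\mathrm E\epsilon^2\le1$ and the solution, which is measurable in $o$, satisfies $|\sum_ic_i(o)\chi_i|\le0.004$. Set

$$s(y,\mathbf u)=0.995+\sum_ic_i(y-x)\chi_i(t)\in[0.991,0.999].$$

This defines a member of $\mathcal P(p,\gamma)$ for each $\mathbf a$.

*Moment matching.* Condition on $(Z,\xi)$ within $\mathcal C$, so that $x$ is fixed. In each term of the sum over $\epsilon_0$, change variables from $t$ to $y$. For bounded $\varphi$ and $1\le j\le K'$, (12) gives

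$$\mathrm E\{R\varphi(Y)h_j(t)\mid Z,\xi\}=C_b\int\varphi(y)\exp(-2|y-x|)\Big(\int s\,h_j\,d\mu_{y-x}\Big)dy=0,$$

where $C_b$ is a normalizing constant. Taking $\varphi=1$ and subtracting from $\mathrm Eh_j(t)=0$ also gives $\mathrm E\{(1-R)h_j(t)\mid Z,\xi\}=0$.

Let $P_{\mathbf a}$ be the law of an observation given $\mathcal C$, and let $O=(Z,R,RY)$. The law of $O$ does not depend on $\mathbf a$. Let $P_0$ be its product with $N(\mathbf 0,\mathbf I_p)$. The likelihood ratio $\mathcal L_{\mathbf a}=dP_{\mathbf a}/dP_0$ is a fixed function of $(O,t)$.

On $\{R=0\}$ this ratio is at most $9$, because $0.001\le1-s\le0.009$. The density of $\epsilon$ at a point $v$ is at most $C_K\exp(-2|v|)$. The density of $\epsilon+bt$ is at least $C_K^{-1}\exp(-2|v|)$, as seen by retaining the nearest lattice point in (11). Hence $\mathcal L_{\mathbf a}\le C_K\exp(2b|t|)$ on $\{R=1\}$, and $\mathrm E_0\mathcal L_{\mathbf a}^2\le C_K$.

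By moment matching, $\mathcal L_{\mathbf a}-1=\sum_{j>K'}\alpha_j(O)h_j(t)$, with coefficients not depending on $\mathbf a$. The identity $\mathrm E\{h_i(\mathbf a^{\mathrm T}\mathbf U)h_j(\mathbf a'^{\mathrm T}\mathbf U)\}=I(i=j)(\mathbf a^{\mathrm T}\mathbf a')^j$ yields

$$|\mathrm E_0(\mathcal L_{\mathbf a}-1)(\mathcal L_{\mathbf a'}-1)|\le C_K|\mathbf a^{\mathrm T}\mathbf a'|^{K'}.\tag{13}$$

*Counting queries.* Independent uniform unit vectors satisfy $\mathrm{pr}(|\mathbf a^{\mathrm T}\mathbf a'|>p^{-1/4})\le2\exp(-\sqrt p/2)$. For large $p$, there is therefore a set of at least $\exp(\sqrt p/5)$ unit vectors whose pairwise inner products are at most $p^{-1/4}$ in magnitude.

Fix a query $\varphi$, and suppose that $n_\varphi$ of these vectors have $|\mathrm E_{\mathbf a}\varphi-\mathrm E_0\varphi|>\tau/2$. Sum their functions $\mathcal L_{\mathbf a}-1$ with the corresponding signs. Cauchy–Schwarz and (13) give

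$$n_\varphi^2\tau^2/4\le C_K(n_\varphi+n_\varphi^2p^{-2K-2}).$$

Since $\tau\ge p^{-K}$, we obtain $n_\varphi\le8C_Kp^{2K}$ for large $p$.

With $c_K=b^4/32$, conditioning on $\mathcal C$ changes the expectation of any query by at most $4\exp(-c_K/\gamma^2)\le\tau/2$. Thus $\mathrm E_0\varphi$ is a valid answer for all but $n_\varphi$ directions. Let the oracle give this answer whenever it is valid.

For fixed internal randomness, an algorithm with at most $\exp(\sqrt p/10)$ queries then receives the same answers for all but a vanishing fraction of the directions. Its output is within $b/3$ of at most one of the vectors $b\mathbf a$. Its success probability, averaged over directions and internal randomness, therefore tends to zero, uniformly in $\gamma$. This proves (c) with $\delta_K=b/3$.

**Part (d).** Let $b=1/p$. Consider the problem of distinguishing independent samples

$$(\mathbf U,\Xi),\qquad\Xi=(b\mathbf a^{\mathrm T}\mathbf U+\xi)\bmod b^2,\qquad\mathbf U\sim N(\mathbf 0,\mathbf I_p),\quad\xi\sim N(0,p^{-6}),$$

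with a hidden random unit vector $\mathbf a$, from samples in which $\Xi$ is uniform and independent of $\mathbf U$. This is the continuous learning with errors problem of Bruna et al. (2021), with frequency $\sqrt{2\pi}\,p$ and noise $\sqrt{2\pi}/p$ in their normalization. Their main theorem applies when the frequency is at least $2\sqrt p$, the noise is below one, and their ratio is polynomially bounded. It states that an efficient distinguisher gives efficient quantum algorithms approximating worst-case lattice problems within polynomial factors.

Take $\gamma=\delta=p^{-3}$, $\boldsymbol\beta=b\mathbf a$ and $\epsilon=\epsilon_0+\xi$, with $\epsilon_0$ as in (11). Let $s(y,\mathbf u)$ be $0.995\exp(2|l|-2|y|)$ clipped to $[0.99,1]$, with $l$ defined as in part (c). For large $p$, this model belongs to $\mathcal P(p,\gamma)$.

Except with probability $C\exp(-p/2)$, we have $|t|\le\sqrt p$ and $|\gamma Z+\xi|<b^2/2$. In that case $l=\epsilon_0$ and, for large $p$, the clipping is inactive. Hence

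$$\mathrm{pr}(R=1,Y=y\mid\mathbf U,Z,\xi)=\frac{0.995\exp(-2|y|)}{\sum_{l\in b^2\mathbb Z}\exp(-2|l|)},\qquad y\in\Xi+\gamma Z+b^2\mathbb Z.$$

These probabilities depend only on $(\Xi,Z)$ and sum to less than one. By drawing $Z$ ourselves, we can convert polynomially many samples $(\mathbf U,\Xi)$ into regression data, with vanishing total variation error.

Run the assumed algorithm, stopping at its time bound. On a fresh sample, test whether $\Xi-\widehat{\boldsymbol\beta}^{\mathrm T}\mathbf U$ is within $b^2/10$ of $b^2\mathbb Z$. The test passes with probability at least $0.9-o(1)$ in the hidden-vector case, and with probability $0.2$ in the uniform case. Repetition gives the required distinguisher. ∎

### A.4. Proof of Theorem 3

Constants may now also depend on $B_1,g_*,L$ and $q$. Put

$$b_N=a_N+N^{-2/7}\sqrt{\log N}=o(N^{-1/4}),\qquad\boldsymbol\zeta=\boldsymbol\eta-\widetilde{\boldsymbol\eta}.$$

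*Preliminary rates.* Given the first fold, $T=\nu+\boldsymbol\zeta^{\mathrm T}\mathbf U$ has density $\mathrm Eg_0(\cdot-\boldsymbol\zeta^{\mathrm T}\mathbf U)$. This density has four bounded derivatives. Because $\mathrm E\mathbf U=\mathbf 0$, it and its derivative differ uniformly from $g_0$ and $g_0'$ by $O(\|\boldsymbol\zeta\|^2)$.

For $j=0,1$, the $j$th derivative of the kernel estimate has smoothing bias $O(N^{-(4-j)/7})$. Bernstein's inequality on a grid bounds its uniform stochastic error on $[-2L,2L]$ by $O_p(N^{-(3-j)/7}\sqrt{\log N})$. So all the density estimates and their derivatives have uniform error $O_p(b_N)$ on this interval. The floor $g_*$ is inactive there with probability tending to one. Before flooring,

$$\|\mathrm E(\widehat g_0\mid\widetilde{\boldsymbol\eta})-g_0\|_\infty=O(N^{-4/7}+\|\boldsymbol\zeta\|^2)=o_p(N^{-1/2}).\tag{14}$$

In Step 3 we therefore have $\rho=O_p(b_N)$, and $\mathrm E\,m(\mathbf U)^2\le B$ with probability tending to one. Let $\boldsymbol\Delta$ stack $\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0$ and $\widetilde{\boldsymbol\eta}-\boldsymbol\eta$. Theorem 1, the sparsity of $\widetilde{\boldsymbol\theta}$ and (6) give

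$$\|\boldsymbol\Delta\|=O_p(b_N),\qquad\|\boldsymbol\Delta\|_1=O_p(\sqrt k\,b_N).\tag{15}$$

Below, expectations are conditional on the estimates that appear in them.

*Linearization.* On the window, write $t_i=z_i-m(\mathbf u_i)$. Then

$$r_i-1=\frac{g_0(t_i-\boldsymbol\zeta^{\mathrm T}\mathbf u_i)}{\widehat g_0(t_i)}-1=-\frac{\widehat g_0-g_0}{g_0}(t_i)-\frac{g_0'}{g_0}(t_i)\boldsymbol\zeta^{\mathrm T}\mathbf u_i+O\{\|\widehat g_0-g_0\|_\infty^2+(\boldsymbol\zeta^{\mathrm T}\mathbf u_i)^2\},$$

where the supremum norm is over $[-2L,2L]$. The matrix $\mathbf H$ is Lipschitz in operator norm, since $\kappa''$ is bounded and linear forms in $\mathbf D$ have bounded third moments under $Q^2$. Substituting in (4) gives, in Euclidean norm,

$$\mathrm E\overline{\mathbf S}=-\mathbf H(\widetilde{\boldsymbol\theta})(\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0)+\mathbf H_2(\widetilde{\boldsymbol\eta}-\boldsymbol\eta)-\mathcal K(\widehat g_0-g_0)+O_p(b_N^2),\tag{16}$$

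where

$$\mathbf H_2=\int\kappa_{\widetilde{\boldsymbol\theta}}\mathbf D\sum_{i=1}^2\frac{g_0'}{g_0}(t_i)\mathbf u_i^{\mathrm T}dQ^2,\qquad\mathcal Kf=\int\kappa_{\widetilde{\boldsymbol\theta}}\mathbf D\sum_{i=1}^2\frac f{g_0}(t_i)\,dQ^2.$$

Also $\mathrm E(T\mathbf U)=-\boldsymbol\Sigma(\widetilde{\boldsymbol\eta}-\boldsymbol\eta)$. By (2) and the preliminary rates, in operator norm,

$$\mathbf A:=\mathrm E\mathbf J=\begin{pmatrix}\mathbf H(\widetilde{\boldsymbol\theta})&-\mathbf H_2\\\mathbf 0&\lambda\boldsymbol\Sigma\end{pmatrix}+O_p(b_N).\tag{17}$$

Since $\|\mathbf H_2\|\le C$, Lemma 1 and a large enough $\lambda$ give $\mathbf a^{\mathrm T}\mathbf A\mathbf a\ge c_0\|\mathbf a\|^2/4$ for all $\mathbf a$, with probability tending to one. On an event of probability tending to one, $\|\boldsymbol\ell\|\le C$ as well, and $\mathbf a^{\mathrm T}\mathbf J\mathbf a'$ has bounded sub-exponential norm for all unit $\mathbf a,\mathbf a'$.

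*The debiasing direction.* Let $\mathbf s_t=\sinh(\mu\mathbf G_{t-1})$. By (7),

$$\mathrm E\{\mathbf s_t^{\mathrm T}(\mathbf G_t-\mathbf G_{t-1})\mid\text{past}\}=\mathbf s_t^{\mathrm T}\boldsymbol\ell-\mathbf s_t^{\mathrm T}\mathbf A^{\mathrm T}\mathbf w_t\le0.$$

Put $\Phi_t=\sum_j\cosh(\mu G_{tj})$ and use

$$\cosh(x+y)\le\cosh x+y\sinh x+y^2\exp(|y|)\cosh x.$$

The coordinates of $\mathbf G_t-\mathbf G_{t-1}$ are conditionally sub-exponential and $\mu\to0$, so $\mathrm E\Phi_n\le(2p+1)(1+C\mu^2)^n$. Markov's inequality then gives $\|\mathbf G_n\|_\infty/n=O_p(\mu)$.

The coordinates of $\sum_t(\mathbf J_t-\mathbf A)^{\mathrm T}\mathbf w_t$ are martingales with conditionally sub-exponential increments. By Bernstein's inequality and a union bound, their largest magnitude is $O_p(n\mu)$. Therefore

$$\|\boldsymbol\ell-\mathbf A^{\mathrm T}\overline{\mathbf w}\|_\infty=O_p(\sqrt{\log p/N}).\tag{18}$$

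By construction, $\|\overline{\mathbf w}\|\le C$. One coordinate of $\boldsymbol\ell$ is bounded away from zero and $\|\mathbf A\|\le C$, so (18) also gives $\|\overline{\mathbf w}\|\ge c$ with probability tending to one.

*The limit law.* Taylor's theorem gives $\psi(\widetilde{\boldsymbol\theta})-\psi(\boldsymbol\theta_0)=\boldsymbol\ell^{\mathrm T}\boldsymbol\Delta+O_p(b_N^2)$. By (15) and (18), $(\boldsymbol\ell-\mathbf A^{\mathrm T}\overline{\mathbf w})^{\mathrm T}\boldsymbol\Delta=O_p(a_Nb_N)$. Let $\overline{\mathbf w}_1,\overline{\mathbf w}_2$ be the two blocks of $\overline{\mathbf w}$. Combining these facts with (16) and (17),

$$\widehat\psi_l-\psi(\boldsymbol\theta_0)=\overline{\mathbf w}_1^{\mathrm T}(\overline{\mathbf S}-\mathrm E\overline{\mathbf S})+\lambda\overline{\mathbf w}_2^{\mathrm T}\{\overline{T\mathbf U}-\mathrm E(T\mathbf U)\}-\overline{\mathbf w}_1^{\mathrm T}\mathcal K(\widehat g_0-g_0)+o_p(N^{-1/2}).$$

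In the first term, replace $\widehat g_0$ by $g_0$ in the weights. The change is centered and has conditional variance $O_p(b_N^2/N)$, so it is negligible.

For the third term, (3) and the restriction $|y_i|\le B$ give $|\overline{\mathbf w}_1^{\mathrm T}\mathcal Kf|\le C\int_{-2L}^{2L}|f|$. This functional is thus integration against a bounded function, whose convolution with the kernel is also bounded. By (14), the third term is an average of bounded, centered, independent variables, up to $o_p(N^{-1/2})$.

Given the first four folds, the three resulting averages are independent and their summands have bounded third moments. It remains to bound their variances below.

- By (2), (8) and (C4), a summand of the first average has second moment at least $c\|\overline{\mathbf w}_1\|^2-o_p(1)$ before centering. Its mean is $o_p(1)$.
- A summand of the second has variance at least $c\|\overline{\mathbf w}_2\|^2-o_p(1)$. This follows from $\boldsymbol\Sigma\succeq B^{-1}\mathbf I$ and from $g_0\le B_1$, which bounds $\mathrm E\nu^2$ below.

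Since $\|\overline{\mathbf w}\|\ge c$, the total conditional variance is $\sigma_N^2/N$ with $c\le\sigma_N\le C$, with probability tending to one. The $q$ replicates are conditionally independent and identically distributed. By Lyapunov's theorem, the variables $\sqrt N\{\widehat\psi_l-\psi(\boldsymbol\theta_0)\}/\sigma_N$ converge jointly to $q$ independent standard normal variables. Both assertions follow from the continuous mapping theorem. ∎
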